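# The Price of an Unknown Reward under a Sub-Optimality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Braverman and Yang showed that $\widetilde O(H^4SA/\rho^2)$ simulator calls suffice to plan optimally for a post-revealed reward with sub-optimality gap $\rho$. Here $S$, $A$ and $H$ count the states, actions and steps. We determine how far this bound can be improved. Suppose that values are at most $B$ and that the reward is one of $N$ known candidates. We prove that
$$\Omega\Big(\frac{B^2S}{\rho^2}\cdot\min\Big\{A+NH,\ AH,\ H+\frac{AB}{\rho}\Big\}\Big)$$
calls are necessary. We match this bound up to logarithms when $H\le B/\rho$, and for every $H$ when optimal actions are unique. In the original setting $B=H$, the rate is $H^3SA/\rho^2$ for an unknown reward and $H^2S(A+H)/\rho^2$ for a known one. In between it grows *linearly* in $N$, although without a gap the dependence on $N$ is at most logarithmic. For $B=1$ and $A\ge H\ge1/\rho$, with unique optimal actions, hiding the reward raises the rate from $SA/\rho^2$ to $SA/\rho^3$.

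## 1 INTRODUCTION

In *task-agnostic exploration* (TAE), an agent collects transitions and only afterwards sees a reward that was fixed in advance. For tabular Markov decision processes (MDPs), existing minimax results say that this delay is almost free. Serving $N$ tasks costs a factor $\log N$ (Zhang et al., 2020), and the leading term matches that for a known reward (Li et al., 2023; Ridel and Cohen, 2026).

Wu et al. (2022) added the promise that each candidate reward has sub-optimality gap at least $\rho$. With a sampling simulator, they find an exactly optimal policy from $\widetilde O(H^4SA/\rho^2)$ samples (their Theorem 3). They give no lower bound for that setting.

**An Example.** A machine has $A$ modes, each with an unknown failure probability of order $1/L$ per step. A job prescribes a mode and pays $B/L$ for each step run in it. The agent must choose between this machine and a standard one.

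If $B/L\gtrsim\rho$, the other modes are visibly worse, so an agent who knows the job has only one failure rate to measure. Choosing the right machine then takes about $LB^2/\rho^2$ samples. An agent who does not know the job must measure all $A$ rates. The gap promise allows $L$ to be as large as $\min\{H,B/\rho\}$, which suggests a third power of $1/\rho$.

**Open Problem.** The example leads to the following question.

> *Under a gap promise, how many more samples does an unknown reward cost than a known one?*

**Our Contributions.** We prove a lower bound for every number of candidate rewards, and we give matching algorithms. The table shows the minimax numbers of simulator calls at the extremes, up to logarithms.

| | $B=H$ | $B=1$, $H\ge1/\rho$ |
|---|---|---|
| gap $\rho$, known reward | $H^2S(A+H)/\rho^2$ | $S(A+H)/\rho^2$ |
| gap $\rho$, unknown reward | $H^3SA/\rho^2$ | $SA/\rho^3+SH/\rho^2$ (†) |

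The upper bound in (†) assumes unique optimal actions. The other three allow ties.

Thus exactly one factor of $H$ can be removed from the bound of Wu et al. To our knowledge, this is also the first polynomial minimax separation between task-agnostic and reward-aware learning in tabular MDPs. In (†), the coefficient of $SA$ has no polynomial dependence on $H$. This is because the agent can find, *without seeing the reward*, the one action per state that may need many samples.

**Notations.** The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. A state-action pair is written $z=(x,a)$, and $\mathbb Pf(z)=\sum_y\mathbb P(y\mid z)f(y)$. We set
$$\Delta=\frac\rho B,\qquad \iota=\log\frac{8HSA}{\delta},\qquad \Lambda=\min\Big\{A+NH,\ AH,\ H+\frac A\Delta\Big\}.$$

## 2 PROBLEM SETUP

**Finite-Horizon MDP.** We use the model of Wu et al. It has an unknown stationary kernel $\mathbb P$, an initial state $x_1$, and deterministic rewards $r_h(x,a)\in[0,1]$ for $h\in[H]$. A policy is a sequence of possibly random decision rules $\pi_h$. There may be a known *terminal state* $\bot$, which is absorbing and pays nothing. Below, "pair" always means a pair at a non-terminal state.

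**Sub-Optimality Gap.** Let $\mathrm{gap}_h(x,a)=V_h^*(x)-Q_h^*(x,a)$. Fix $1\le B\le H$ and $0<\rho\le B$. A reward is *admissible* if, for all $h,x,a$,
$$V_h^*(x)\le B\qquad\text{and}\qquad \mathrm{gap}_h(x,a)\in\{0\}\cup[\rho,\infty).$$
For $B=H$ the first condition is vacuous. The case $B=1$ covers win-or-lose tasks, such as the Go example of Wu et al. An admissible reward is *tie-free* if each non-terminal state has exactly one optimal action at each step.

**Task-Agnostic Exploration with a Simulator.** The agent knows $\rho$, $B$ and a class $\mathcal R$ of at most $N$ admissible rewards. We write $N=\infty$ when it is told nothing about the class.

The agent makes at most $T$ adaptive queries, and a query $z$ returns a fresh draw from $\mathbb P(\cdot\mid z)$. Then a reward $r\in\mathcal R$, fixed in advance, is revealed and the agent outputs a policy $\pi$. The agent is *$(\epsilon,\delta)$-PAC* if, on every instance, $V_1^*(x_1)-V_1^\pi(x_1)\le\epsilon$ with probability at least $1-\delta$.

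In Section 3 and the appendices we divide rewards by $B$. Values are then at most $1$, and nonzero gaps are at least $\Delta$.

## 3 MATCHING ALGORITHMS

A *table* holds, for each pair $z$, a row of $d(z)$ independent draws from $\mathbb P(\cdot\mid z)$. A *rollout* on a table reads the $k$-th entry of row $z$ when it uses $z$ for the $k$-th time. Every rollout starts from the beginning of each row. We use $b=\lceil96\iota/\Delta^2\rceil$ independent tables.

**Algorithm 1 (Planning).** For $h=H,\dots,1$:

1. For each pair $z$ and each table, roll out from $z$ at step $h$, following $\pi_{h+1},\dots,\pi_H$. Let $\widehat Q_h(z)$ be the average of the $b$ returns. Abort if a row runs out.
2. Let $\pi_h(x)$ be the first action $a$ with $\widehat Q_h(x,a)>\max_{a'}\widehat Q_h(x,a')-\Delta/2$.

Exploration amounts to choosing the row lengths. The *uniform rule* takes $d\equiv H$. The *lazy rule*, for finite $N$, runs Algorithm 1 for every candidate during exploration and draws each entry when it is first read. The third rule needs no candidate list.

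**Algorithm 2 (Exploration by marking).** Let $J=\lceil160/\Delta\rceil$ and $n=\lceil256\iota/\Delta\rceil$. Initially no pair is marked. For $i=1,\dots,\lceil\log_2H\rceil$, with $t_i=\min\{2^i,H\}$:

1. Set $D(z)=H$ for marked pairs and $D(z)=4J\lceil\log_2(HSA)\rceil$ for the others. For each pair, draw $D(z)$ fresh *batches* of $n$ samples.
2. For each unmarked $z=(x,a)$, compute the following function of a state $y$ and a vector $c$ of use counts. Set $W_0=0$ and $W_t(\bot,\cdot)=0$, and otherwise
$$W_t(y,c)=\max_{z'=(y,a'):\,c(z')<D(z')}\Big\{\mathbb 1[z'=z]+\frac1n\sum_{j=1}^nW_{t-1}(y_j,c+e_{z'})\Big\}.\tag{1}$$
Here $y_1,\dots,y_n$ is batch number $c(z')+1$ of $z'$, the vector $e_{z'}$ is a unit vector, and an empty maximum is $0$.
3. Mark $z$ if $W_{t_i}(x,0)\ge J/4$. Abort if some state has two marked actions.

Finally, draw the $b$ tables with $d(z)=H$ for marked pairs and $d(z)=2J\lceil\log_2(4bHS^2A^2/\delta)\rceil$ for the others.

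Recursion (1) estimates how often any policy can use $z$. The counts prevent a trajectory from using the same batch twice.

## 4 THEORETIC RESULTS

### 4.1 Upper and Lower Bounds

**Theorem 1 (Upper bounds).** *Each of the following budgets suffices to output an exactly optimal policy with probability at least $1-\delta$.*

*(i) For admissible rewards, in polynomial time,*
$$T\lesssim\frac{B^2S}{\rho^2}\,\min\{A+NH,\ AH\}\,\iota.$$

*(ii) For tie-free rewards, with no knowledge of $\mathcal R$,*
$$T\lesssim\frac{B^2S}{\rho^2}\Big(H+\frac{AB}\rho\Big)\iota^3.$$

**Theorem 2 (A lower bound).** *Let $S\ge5$, $A\ge2$, $H\ge32$, $1\le B\le H$, $\rho\le1/2000$ and $1\le N\le\infty$. Let $\epsilon\le\rho/500$ and $\delta\le1/20$. Every agent that is $(\epsilon,\delta)$-PAC, even only on classes of tie-free rewards, has*
$$T\gtrsim\frac{B^2S}{\rho^2}\,\Lambda.$$
*For $\epsilon=0$, the bound holds with an additional factor $\log(1/\delta)$.*

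**Remark 1.** Take $B=H$, $N\ge A$ and $\epsilon=0$. The optimal budget satisfies
$$\frac{H^3SA}{\rho^2}\log\frac1\delta\ \lesssim\ T\ \lesssim\ \frac{H^3SA}{\rho^2}\log\frac{HSA}\delta.$$
The lower bound does not follow from the classical $H^3SA/\epsilon^2$ bound. The classical instances have one known reward and contain gaps of order $\epsilon/H$. Indeed, Theorem 1(i) shows that under the promise a known reward is cheaper by a factor of order $\min\{A,H\}$.

**Remark 2.** For $B=H$ and $A/H\le N\le A$, the rate is $NH^3S/\rho^2$. In this range, preparing for $N$ tasks in one environment is as expensive as solving $N$ unrelated problems.

**Proof Sketch of Theorem 1.** Because of the gap, Algorithm 1 recovers one fixed optimal policy step by step. The tables are therefore only ever used to evaluate a policy that does not depend on them.

For part (ii), we average $V_h^*$ over $h$. The average decreases in expectation by about $\Delta$ whenever a policy uses an action that is sub-optimal at half of the steps. Such an action can be used only $O(1/\Delta)$ times in expectation, and all but one action at each state is of this kind. Algorithm 2 finds the exceptions that matter. The same average controls the bias caused by the maximum in (1). Appendix A has the details.

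**Proof Sketch of Theorem 2.** We use $\Theta(S)$ copies of the machine from the introduction. The prescribed mode changes every $L\approx\min\{H,1/\Delta\}$ steps, so $N$ rewards involve about $\min\{A,NH/L\}$ modes. Each mode of each machine needs $\Omega(L/\Delta^2)$ samples. The main work is to keep the gap at every state and step, for every kernel and candidate reward at once. Appendix B has the details.

### 4.2 Comparison with Lenient Error

Wu et al. relate the gap promise to the *lenient error* (after Merlis and Mannor, 2020),
$$\mathrm{Len}(\pi)=\mathbb E_\pi\sum_{h=1}^H\mathrm{gap}_h(x_h,a_h)\,\mathbb 1[\mathrm{gap}_h(x_h,a_h)\ge\rho].$$
With a simulator, forgiving small gaps can be polynomially more expensive than being promised that there are none.

**Theorem 3 (Lenient error).** *Let $S,A,H,B,\rho$ be as in Theorem 2. Consider one known reward with values at most $B$ and no gap promise. Achieving $\mathrm{Len}(\pi)\le\rho/500$ with probability $19/20$ requires $T\gtrsim B^2SAH/\rho^2$.*

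## 5 ADDITIONAL DISCUSSIONS

**Ties at Long Horizons.** If $H\le B/\rho$, then Theorem 1(i) matches Theorem 2 with ties allowed. This includes the original setting $B=H$. For $H\gg B/\rho$, we do not know whether Theorem 1(ii) survives ties.

**Computation.** Recursion (1) has exponentially many states. One can instead give each pair a separate batch for each $t$ and drop the counts. Lemmas 4 and 5 then hold with the same proofs, and no action is ever unavailable. This variant runs in polynomial time and uses $\widetilde O(SAH/\Delta)$ additional samples. That is within the bound of Theorem 1(ii), up to logarithms, when $H\le\Delta^{-2}$ or $A\le\Delta^{-1}$.

**Episodic Exploration.** Our separation counts simulator calls. A single episode can run a machine for $L$ steps, so the construction does not give a separation in the number of episodes.

## 6 RELATED WORKS

**Gap Dependence with a Simulator.** The closest works treat a single task in a discounted MDP. Zanette et al. (2019) showed that sub-optimal actions need little horizon dependence, at the price of an additive term of order $S^2A/(1-\gamma)^2$. Al Marjani and Proutiere (2021) obtained related bounds as $\delta\to0$ for a unique optimal policy. Our upper bound for $N=1$ is a finite-horizon counterpart of these results, and its general form is due to them. Our main contributions are the dependence on $N$, the $\rho^{-3}$ lower bound, and its reward-free attainment.

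**Unsupervised Exploration.** The tabular task-agnostic results in Section 1 show no polynomial price for a hidden reward. Such a price is known when all rewards must be served simultaneously (Jin et al., 2020), and under linear $Q^*$ approximation (Wang et al., 2020). Theorem 2 needs only one oblivious reward from a list of at most $A$.

**Techniques.** The self-loop with an unknown survival probability comes from Azar et al. (2013), and Theorem 3 is their argument adapted to our construction. Our bandit family follows Mannor and Tsitsiklis (2004). Evaluating policies on stored randomness goes back to Kearns et al. (1999) and Ng and Jordan (2000). Kalyanakrishnan et al. (2025) discuss the bias from reusing a sample within a trajectory. Maximal visit counts are central to the horizon-free exploration of Zhang et al. (2022).

## 7 CONCLUSION

With a simulator, gap-dependent task-agnostic exploration costs $\widetilde\Theta(H^3SA/\rho^2)$ samples in the setting of Wu et al. A gap helps more when the reward is known. The difference can be linear in the number of candidate tasks, and it can amount to a full power of the gap.

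## A PROOF OF THE UPPER BOUND (THEOREM 1)

**Preliminaries.** Fix the reward that will be revealed. Let $\pi^*$ be the policy that always takes the first optimal action.

For $z=(x,a)$, let $\mu_t(z)$ be the largest expected number of uses of $z$ in $t$ steps, over all policies and starting states. It is attained by a deterministic Markov policy started at $x$. It is nondecreasing in $t$, with $\mu_1(z)=1$ and $\mu_{2t}(z)\le2\mu_t(z)$.

**Lemma 1 (Three standard estimates).**

*(a) Let $\xi_t\ge0$ be adapted, with $\mathbb E[\sum_{t\ge s}\xi_t\mid\mathcal F_s]\le M$ for all $s$. Then $\mathbb E(\sum_t\xi_t)^k\le k!\,M^k$.*

*(b) Let $\mu_t(z)\le M$ for an integer $M$. Any policy uses $z$ at least $2Mk$ times in $t$ steps with probability at most $2^{-k}$.*

*(c) Let $y_1,\dots,y_n$ be i.i.d. with law $p$, independent of a random function $W$. Let $\lambda\in\mathbb R$ and $F\ge0$ satisfy $\mathbb Ee^{\lambda W(y)}\le F(y)^n$ for all $y$. Then $\mathbb E\exp\big(\frac\lambda n\sum_jW(y_j)\big)\le(pF)^n$.*

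*Proof.* Part (a) is Khas'minskii's argument. Bound the $k$-th power by $k!\sum_{t_1\le\dots\le t_k}\xi_{t_1}\cdots\xi_{t_k}$, then sum out the last index conditionally, $k$ times.

For (b), after any stopping time, Markov's inequality bounds the conditional probability of $2M$ further uses by $1/2$.

For (c), condition on the $y_j$. Hölder's inequality bounds the expectation by $\prod_jF(y_j)$, whose mean is $(pF)^n$. ∎

**Planning Phase.** Extend every row to length at least $H$ with unobserved samples. On the extended tables, consider the *ideal rollouts*, which start from a pair $z$ at a step $h$ and then follow $\pi^*$. A rollout never reads an entry twice, so each has the law of a true trajectory. Let $\widetilde Q_h(z)$ be their average return. Define the good events
$$G_1=\{|\widetilde Q_h(z)-Q_h^*(z)|<\Delta/4\text{ for all }h,z\},$$
$$G_2=\{\text{no ideal rollout reads beyond the lengths }d\}.$$

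**Lemma 2 (Exact planning).** *We have $\Pr(G_1)\ge1-\delta/4$. On $G_1\cap G_2$, Algorithm 1 outputs $\pi^*$.*

*Proof.* Since $Q^*\le1$, Lemma 1(a) bounds the $k$-th moment of a return by $k!$. For $b$ independent nonnegative variables with these moment bounds, Bernstein's inequality (Boucheron et al., 2013, Corollary 2.11) bounds the probability that their mean deviates by $\tau$ or more by $2\exp(-b\tau^2/(4+2\tau))$. For $\tau=\Delta/4$ this is at most $2e^{-\iota}$. A union bound over $(h,z)$ proves the first claim.

Suppose $\pi_t=\pi_t^*$ for all $t>h$. On $G_2$ we then have $\widehat Q_h=\widetilde Q_h$. On $G_1$, every optimal action has an estimate within less than $\Delta/2$ of the largest estimate. Every other action is more than $\Delta/2$ below the largest. Hence $\pi_h=\pi_h^*$, and backward induction finishes the proof. ∎

**Proof of Theorem 1(i).** The uniform rule uses $bSAH$ samples, and $G_2$ always holds.

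The lazy rule behaves as if rows of length $H$ had been drawn in advance, so Lemma 2 applies to it as well. Let $\pi^r$ be the policy it computes for candidate $r$. In each table, it reads at most $1+\sum_r\#\{h:\pi_h^r(x)=a\}$ entries of row $(x,a)$. The total is at most $bS(A+NH)$. Use the cheaper of the two rules. ∎

**Exploration Phase.** From now on the reward is tie-free. Call $(x,a)$ *dominant* if $a$ is optimal at $x$ for more than $H/2$ steps, and *minor* otherwise. Each state has at most one dominant pair. For $0\le t\le H$, define
$$\overline V=\frac1H\sum_{h=1}^HV_h^*,\qquad F_t=1+\overline V+\frac{2t}H\in[1,4].$$

**Lemma 3 (A time-averaged potential).** *For every pair $z=(x,a)$ and $1\le t\le H$,*
$$\mathbb PF_{t-1}(z)\le F_t(x)\exp\Big(-\frac1{4H}-\frac\Delta8\,\mathbb 1[z\text{ minor}]\Big).$$

*Proof.* Rewards are nonnegative, so $\mathbb PV_{h+1}^*(z)\le V_h^*(x)-\mathrm{gap}_h(z)$. Average this over $h$, using $\frac1H\sum_hV_{h+1}^*\ge\overline V-\frac1H$. This gives
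$$\mathbb P\overline V(z)\le\overline V(x)+\frac1H-\frac\Delta2\,\mathbb 1[z\text{ minor}].$$
Hence $\mathbb PF_{t-1}(z)\le F_t(x)-\frac1H-\frac\Delta2\mathbb 1[z\text{ minor}]$. Now use $F_t\le4$ and $1-v\le e^{-v}$. ∎

In the next two lemmas we fix round $i$ and condition on the earlier rounds. The function $W_{t-1}(\cdot,c+e_{z'})$ does not depend on batch $c(z')+1$ of $z'$. So Lemma 1(c) applies to each term in (1).

**Lemma 4 (Minor pairs are not marked).** *An unmarked minor pair $z$ is marked in round $i$ with probability at most $e^{-n}$.*

*Proof.* Let $\lambda=n\Delta/16$. We show by induction on $t$ that
$$\mathbb Ee^{\lambda W_t(y,c)}\le F_t(y)^n\quad\text{for all }y,c.\tag{2}$$
This is clear if $t=0$, if $y=\bot$, or if no action is available.

Otherwise, bound the exponential of the maximum in (1) by the sum of the exponentials. By Lemmas 1(c) and 3, the term of $z'$ has expectation at most
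$$F_t(y)^n\exp\Big(\lambda\,\mathbb 1[z'=z]-\frac n{4H}-\frac{n\Delta}8\,\mathbb 1[z'\text{ minor}]\Big).$$
At most one $z'$ is dominant, and it differs from $z$. The sum is therefore at most
$$F_t(y)^n\,e^{-n/(4H)}\big(1+Ae^{-n\Delta/16}\big)\le F_t(y)^n,$$
because $Ae^{-n\Delta/16}\le Ae^{-\iota}\le1/(4H)$. This proves (2).

Since $\lambda J/4\ge5n/2$, Markov's inequality gives $\Pr(W_{t_i}(x,0)\ge J/4)\le4^ne^{-5n/2}\le e^{-n}$. ∎

**Lemma 5 (Frequently usable pairs are marked).** *Suppose that every pair unmarked before round $i$ has $\mu_{t_{i-1}}\le J$, where $t_0=1$. An unmarked pair $z=(x,a)$ with $\mu_{t_i}(z)>J$ stays unmarked with probability at most $e^{-n/256}$.*

*Proof.* Every unmarked pair has $\mu_{t_i}\le2J$. Let $\sigma$ be a deterministic Markov policy that attains $\mu_{t_i}(z)$ from $x$. Run it in the true MDP, and stop it if it is about to use some pair $z'$ more than $D(z')$ times. Let $X$ count its uses of $z$.

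Marked pairs never cause a stop. By Lemma 1(b) and a union bound, a stop has probability at most $1/H$. Therefore $\mathbb EX\ge J-1\ge J/2$. Lemma 1(a) gives $\mathbb EX^2\le8J^2$. With $\beta=1/(32J)$,
$$\mathbb Ee^{-\beta X}\le1-\beta\,\mathbb EX+\tfrac12\beta^2\,\mathbb EX^2\le e^{-3/256}.$$

Define $W^\sigma$ by (1) with the action of $\sigma$ in place of the maximum, and with value $0$ if that action is unavailable. Then $W\ge W^\sigma$.

Let $\phi_t(y,c)$ denote $\mathbb Ee^{-\beta X}$ for the stopped true process started from $(y,c)$ with $t$ steps left. Lemma 1(c) with $\lambda=-n\beta$ gives, by induction on $t$,
$$\mathbb Ee^{-n\beta W_t^\sigma(y,c)}\le\phi_t(y,c)^n.$$
Hence $\Pr(W_{t_i}(x,0)<J/4)\le e^{n\beta J/4}e^{-3n/256}=e^{-n/256}$. ∎

**Proof of Theorem 1(ii).** If $H\le1/\Delta$, the uniform rule suffices. So assume $H>1/\Delta$, which gives $\log b\lesssim\iota$.

Apply Lemmas 4 and 5 round by round. With probability at least $1-HSAe^{-\iota}=1-\delta/8$, only dominant pairs are marked, and every pair left unmarked has $\mu_H\le J$. In particular, Algorithm 2 does not abort.

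Condition on such an outcome. The tables are fresh. Lemma 1(b) and a union bound over at most $bHSA$ ideal rollouts and $SA$ rows give $\Pr(G_2)\ge1-\delta/4$. Correctness now follows from Lemma 2.

Each of the $O(\iota)$ rounds uses $O(n(SAJ\iota+SH))$ samples, and the tables use $O(b(SAJ\iota+SH))$. The total is $O(\iota^3(SA/\Delta^3+SH/\Delta^2))$. ∎

## B PROOF OF THE LOWER BOUND (THEOREM 2)

The quantity $\Lambda$ is constant for $N\ge A$, so we may assume $N\le A$. Recall that $\Delta\le1/2000$.

**Preliminaries.** Let $L$ be either $H$ or $\min\{H,\lfloor1/(2\Delta)\rfloor\}$. In both cases $L\ge32$. Set
$$q=\frac8L,\qquad\zeta=20\Delta\le\frac1{100},\qquad u=\max\Big\{\frac1L,4\Delta\Big\}\le\frac1{32}.$$
The *wage* is $w_h=1/L$ for $h<H$, and $w_H=u$. Every reward below is at most $u\le\max\{1/H,4\Delta\}\le1/B$. After multiplication by $B$, the rewards therefore lie in $[0,1]$.

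Divide the steps into $M=\lfloor H/L\rfloor$ consecutive *blocks* of length $L$, followed by a remainder. A step is *live* if its position in a block is between $2$ and $L/2$. Each block has the same number of live steps, at least $L/4$. In total there are at least $H/8$.

**The Common Frame.** Let $m=\lfloor(S-3)/2\rfloor$. The states are $x_1$, $\bot$, a *reference* $s_0$, *gates* $g_1,\dots,g_m$ and *machines* $s_1,\dots,s_m$. Any unused state behaves like $s_0$. The actions are $0,\dots,A-1$. Unspecified probability goes to $\bot$, and unspecified rewards are zero.

- At $x_1$, action $0$ stays with probability $1-1/H$ and otherwise moves to a uniformly random gate. It pays $u$ at step $H$.
- At $s_0$, action $0$ stays with probability $1-q$ and pays the wage.
- At each gate, action $0$ pays $u$ at every step that is not live.

The reference has value $Y_h^0=\frac18-(\frac18-u)(1-q)^{H-h}$. Hence
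$$u\le Y_h^0\le\frac18,\qquad\text{and}\qquad Y_h^0\ge\frac{1-e^{-3/2}}8\ge\frac1{11}\ \text{ if }H-h\ge\frac{3L}{16}.\tag{3}$$

**Lemma 6 (Machine values).** *Given signs $\sigma_t\in\{\pm1\}$, let $p_t=1-q(1-\sigma_t\zeta)$. Define $Y_H=u$ and $Y_h=1/L+p_hY_{h+1}$. Then $u\le Y_h\le1/4$ and $|Y_h-Y_h^0|\le3\Delta$. If $h$ is live and $\sigma_t=\sigma$ throughout its block, then*
$$\sigma\,(Y_{h+1}-Y_{h+1}^0)\ge\Delta.$$

*Proof.* Since $0.99q\le1-p_t\le1.01q$, the recursion preserves the interval $[u,1/4]$. Subtracting the recursion for $Y^0$ and unrolling gives
$$Y_h-Y_h^0=\zeta q\sum_{t=h}^{H-1}\Big(\prod_{j=h}^{t-1}p_j\Big)\sigma_tY_{t+1}^0.\tag{4}$$
Its absolute value is at most $\zeta/(8\cdot0.99)\le3\Delta$.

Now let $h$ be live, and apply (4) at $h+1$. Put $\ell=\lceil L/4\rceil$. Step $h+\ell+1$ precedes the end of the block by at least $L/4-2\ge3L/16$ steps. So the first $\ell$ terms have sign $\sigma$ and a common survival probability $p$, and they have $Y_{t+1}^0\ge1/11$ by (3). Also $p^\ell\le e^{-1.98}<0.14$. Bounding the remaining terms in absolute value,
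$$\sigma(Y_{h+1}-Y_{h+1}^0)\ge\zeta\Big(\frac{0.86}{1.01\cdot11}-\frac{0.14}{0.99\cdot8}\Big)\ge\frac\zeta{20}=\Delta.\qquad∎$$

**The Machine Family.** Let $1\le k\le\min\{A,NM\}$, and assume that $k=1$ or $L\le1/(2\Delta)$.

- At $g_i$, action $0$ leads to $s_0$ and action $1$ leads to $s_i$.
- At $s_i$, each action $a<k$ stays with probability $1-q(1-\theta_{i,a}\zeta)$. The signs $\theta_{i,a}\in\{\pm1\}$ are unknown.

Assign the $NM$ pairs (task, block) cyclically to the actions $0,\dots,k-1$. Each action receives at least a fraction $1/(2k)$ of them. Task $j$ *prescribes* the assigned action during each block, and action $0$ during the remainder. At every machine it pays the wage for the prescribed action only. The resulting $N$ rewards do not depend on $\theta$.

**The Bandit Family.** Take $L=H$ and leave the machines unused.

- At $g_i$, action $0$ leads to $s_0$ with probability $1/2$.
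- Each action $a\ge1$ leads to $s_0$ with probability $1/2+\theta_{i,a}\zeta$. At most one sign at each gate is $+1$.

This family has a single reward, given by the common frame.

**Lemma 7 (The promise holds).** *In both families, every candidate reward is admissible and tie-free for every allowed $\theta$. Action $0$ is optimal at $x_1$. At a gate $g_i$ and a live step, action $0$ is optimal exactly when the relevant signs are all $-1$. The relevant sign is that of the prescribed action at $s_i$ in the machine family. In the bandit family, all signs at $g_i$ are relevant.*

*Proof.* We check each kind of state.

*Reference.* Every action other than $0$ has gap $Y_h^0\ge u\ge\Delta$.

*Machines.* We show by backward induction that the prescribed action is optimal. The value is then $Y_h$ from Lemma 6, where $\sigma_t$ is the sign of the action prescribed at step $t$. At step $H$, all other actions have gap $u$. At an earlier step, an action that terminates at once has gap $Y_h\ge u$. Another looping action exists only if $k\ge2$, and its gap is at least
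$$\frac1L-2q\zeta Y_{h+1}\ge\frac{1-4\zeta}L\ge\frac1{2L}\ge\Delta.$$

*Gates in the machine family.* At a live step, Lemma 6 separates actions $0$ and $1$ by at least $\Delta$, in the claimed direction. At other steps, action $0$ beats action $1$ by at least $u-3\Delta\ge\Delta$. The gate has value at least $u$, so the remaining actions have gap at least $u$.

*Gates in the bandit family.* At a live step, the best action is the one with sign $+1$ if there is one, and action $0$ otherwise. By (3), it wins by at least $\zeta/11\ge\Delta$, and its value is at least $1/22\ge u$. At other steps, action $0$ has value at least $u$ and wins by at least $u-\zeta/8\ge\Delta$.

*Initial state.* All gate values are at least $u$. Backward induction gives $V_h^*(x_1)\ge u$, so every action other than $0$ has gap at least $u$.

Finally, every value is at most $1/4+u\le1$. ∎

**Reduction to Testing.** Call a pair *uncertain* if it carries a sign. Partition the uncertain pairs into *groups*. In the machine family the groups are singletons. In the bandit family there is one group per gate.

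Let $\nu$ be the number of uncertain pairs. Let $\kappa$ bound the Kullback–Leibler divergence between one sample with sign $-1$ and one with sign $+1$. Using $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, we may take
$$\text{machines: }\ \nu=mk,\ \ \kappa=6q\zeta^2;\qquad\text{bandits: }\ \nu=m(A-1),\ \ \kappa=17\zeta^2.\tag{5}$$

**Lemma 8 (Testing).** *An agent that achieves $\mathrm{Len}(\pi)\le\Delta/500$ with probability $19/20$ throughout a family has $T>\nu/(4\kappa)$. An agent that is $(0,\delta)$-PAC throughout a family has $T\gtrsim(\nu/\kappa)\log(1/\delta)$.*

*Proof.* Draw the groups independently. With probability $1/2$ a group is *negative*, meaning that all its signs are $-1$. Otherwise one uniformly chosen sign in it is $+1$. Draw the task uniformly and independently.

Fix a group $g$ of size $v$. Let $P_0$ be the law of the exploration transcript given that $g$ is negative. Let $P_z$ be its law given that $z\in g$ has sign $+1$. Write $T_z$ and $T_g$ for the numbers of queries to $z$ and to $g$.

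The chain rule, together with convexity over the other groups, gives $\mathrm{KL}(P_0\Vert P_z)\le\kappa\,\mathbb E_0T_z$. By Pinsker's and Jensen's inequalities,
$$\mathrm{TV}\Big(P_0,\frac1v\sum_{z\in g}P_z\Big)\le\sqrt{\frac{\kappa\,\mathbb E_0T_g}{2v}}\le\sqrt{\frac{\kappa\,\mathbb ET_g}v}.$$
Suppose $T\le\nu/(4\kappa)$. The right side then averages to at most $1/2$ over the groups. Let $\alpha_g$ be the least error probability in guessing from the transcript whether $g$ is negative. The average of the $\alpha_g$ is at least $1/4$.

Let $Z\in[0,1]$ be the probability that the output policy chooses a sub-optimal action at a uniformly random gate and live step. By Lemma 7, each triple (task, gate, live step) corresponds to one group. Reading action $0$ as the guess "negative" turns the policy into a test for that group, and a wrong guess is a sub-optimal action. Each group gets at least half of its uniform share of the triples. Hence
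$$\mathbb EZ\ge\tfrac18.\tag{6}$$

A policy that always plays $0$ at $x_1$ is at $g_i$ at step $h\ge2$ with probability
$$\frac{(1-1/H)^{h-2}}{Hm}\ge\frac1{eHm},$$
and it visits a gate at most once. Couple $\pi$ with its modification that always plays $0$ at $x_1$. The two agree until $\pi$ errs at $x_1$. There are at least $H/8$ live steps, so $\pi$ errs at $x_1$ or at a gate with probability at least $Z/(8e)\ge Z/22$.

Each such error has gap at least $\Delta$, so $\mathrm{Len}(\pi)\ge\Delta Z/22$. The assumed guarantee gives $\mathbb EZ\le22/500+1/20<1/8$. This contradicts (6).

For the second claim, compare the kernel whose signs are all $-1$ with the kernel in which only $z$ has sign $+1$. Choose a triple corresponding to the group of $z$. An optimal policy reaches that gate at that step with positive probability. There it always plays $0$ under the first kernel and never under the second. By data processing, the expected number of queries to $z$ under the first kernel is at least $\mathrm{kl}(1-\delta,\delta)/\kappa\gtrsim\log(1/\delta)/\kappa$. Summing over $z$ proves the claim. ∎

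**Proof of Theorem 2.** We have $V_1^*(x_1)-V_1^\pi(x_1)=\mathbb E_\pi\sum_h\mathrm{gap}_h(x_h,a_h)\ge\mathrm{Len}(\pi)$. So Lemmas 7 and 8 apply to the agent. By (5), three choices give the following bounds.

- The bandit family gives $T\gtrsim SA/\Delta^2$.
- The machine family with $L=H$ and $k=1$ gives $T\gtrsim SH/\Delta^2$.
- The machine family with $L=\min\{H,\lfloor1/(2\Delta)\rfloor\}$ and $k=\min\{A,NM\}$ gives
$$T\gtrsim\frac{SkL}{\Delta^2}\gtrsim\frac S{\Delta^2}\min\Big\{NH,\ AH,\ \frac A\Delta\Big\}.$$

Since $A+H+\min\{NH,AH,A/\Delta\}\ge\Lambda$, we conclude that $T\gtrsim S\Lambda/\Delta^2$. For $\epsilon=0$, each of the three bounds gains a factor $\log(1/\delta)$. ∎

## C LENIENT ERROR (THEOREM 3)

Take the transitions of the machine family with $L=H$, but let all $A$ actions loop at each machine. Let at most one sign at each machine be $+1$. Use a single reward that pays the wage for *every* action at a machine.

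Machine $s_i$ now has the value $Y_h$ of Lemma 6 with $\sigma_t\equiv\max_a\theta_{i,a}$. The gap promise may fail at the machines. However, the arguments in Lemma 7 for the gates, the initial state and the value bound are unchanged. The first claim of Lemma 8 uses no other gaps.

Apply that claim with one group per machine, so that $\nu=mA$ and $\kappa=48\zeta^2/H$. This gives $T\gtrsim SAH/\Delta^2=B^2SAH/\rho^2$. ∎
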